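\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\bf A Short Proof of the Oracle Property of the\\
Adaptive Elastic Net for the Cox Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive the oracle property of the Adaptive Elastic Net for the Cox model
from one exact equation and one inner product. The tuning conditions printed
by Li, Wei and Dai are insufficient, and we replace them by conditions that are
necessary and sufficient. The same optimality condition gives the grouping
effect, with an explicit bound and no sign assumption.
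\end{abstract}

\section{Introduction}

The Cox model \cite{C} relates a survival time to covariates, many of which may
be irrelevant. Penalizing the partial likelihood selects covariates and
estimates their effects in one operation, as Tibshirani \cite{T} and Fan and Li
\cite{FL} showed. Two properties are sought. The \emph{oracle property} says
that the zero coefficients are found exactly and the others have the limit law
they would have in the correct submodel. The \emph{grouping effect} says that
nearly identical covariates receive nearly identical coefficients. In linear
regression, the Adaptive Lasso of Zou \cite{Z} has the first and the Elastic
Net of Zou and Hastie \cite{ZH} has the second. Zou and Zhang \cite{ZZ} combined
the two penalties. Li, Wei and Dai \cite{LWD} carried this combination to the
Cox model and stated both properties for it.

The proofs of the oracle property known to us follow three routes. Fan and Li
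\cite{FL}, and after them Zhang and Lu \cite{ZL} and \cite{LWD}, trap a maximizer
in a ball of radius $Cn^{-1/2}$, determine the sign of a derivative throughout
that ball, and then expand the estimating equation. Zou \cite{Z} uses
epi-convergence of the rescaled criterion to a limit with infinite values,
followed by a separate argument for exact zeros. Zou and Zhang \cite{ZZ} analyse
an auxiliary estimator on the true submodel and then verify that it solves the
full problem.

Our proof needs no expansion of the criterion, no limit theorem for minimizers
and no auxiliary estimator. We write the optimality condition at the actual
minimizer as an exact equation, \eqref{exact} below, and multiply it by the
estimation error. This bounds the error and the subgradient of the penalty
together, with no prior consistency argument. Sparsity is then read from the
rows of the zero coefficients, and normality from the other rows. The same
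computation handles the initial Elastic Net estimator.

The ingredients have precedents. Pairing the optimality condition with the
error, and averaging the Hessian along a segment, are used for oracle
inequalities by Huang and Zhang \cite{HZ}; see Huang et al.\ \cite{HSYYZ} for
the Cox model. Localization by convexity is the theme of Hjort and Pollard
\cite{HP}. The final step for exact zeros is that of Zou \cite{Z}. The closest
analysis is that of Amann and Schneider \cite{AS}, who treat the Adaptive Lasso
for least squares with $\gamma=1$, including tuning too strong for
$\sqrt n$-consistency. What we add is the reduction of the whole two-stage Cox
problem to Lemma \ref{key}, and the exact tuning conditions.

One correction is unavoidable. Theorems 4.1 and 4.2 of \cite{LWD} assume of the
tuning parameters only that $n\lambda_1^*\to\infty$ and
$\lambda_2/\sqrt n\to0$. Read literally, both are false. We prove their
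conclusions under the model assumptions of \cite{LWD}, for every $\gamma>0$, and
for precisely those tuning sequences which give the oracle property in all such
models.

Section 2 defines the estimator, Section 3 treats the grouping effect, and
Section 4 proves the oracle property. Section 5, on which the earlier proofs do
not depend, shows by an example that our tuning conditions cannot be weakened.

\section{Adaptive Elastic Net method}

Individual $i\le n$ has failure time $T_i$, censoring time $C_i$, covariate
$X_i(t)\in\mathbb R^p$ and hazard $h_0(t)\exp\{\beta_0^TX_i(t)\}$. We scale the
observation period to $[0,1]$ and put
\[
Y_i(t)={\bf 1}(T_i\ge t,\,C_i\ge t),\qquad
N_i(t)={\bf 1}(T_i\le t,\,T_i\le C_i).
\]
Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and
$a^{\otimes0}=1$, $a^{\otimes1}=a$, $a^{\otimes2}=aa^T$. Let
\[
S_j(\beta,t)=\frac1n\sum_{i=1}^nY_i(t)X_i(t)^{\otimes j}e^{\beta^TX_i(t)},
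\qquad E_n=\frac{S_1}{S_0},\qquad V_n=\frac{S_2}{S_0}-E_n^{\otimes2},
\]
with $0/0=0$. Thus $E_n$ and $V_n$ are a weighted mean and covariance over the
risk set. The log partial likelihood is
\[
l_n(\beta)=\sum_{i=1}^n\int_0^1
\big[\beta^TX_i(t)-\log\{nS_0(\beta,t)\}\big]\,dN_i(t)\le0 .
\]
The gradient and the negative Hessian of $l_n/n$ are
\begin{equation}\label{gJ}
g(\beta)=\frac1n\sum_{i=1}^n\int_0^1\{X_i-E_n(\beta,t)\}\,dN_i,\qquad
J(\beta)=\frac1n\sum_{i=1}^n\int_0^1V_n(\beta,t)\,dN_i .
\end{equation}
In particular $J(\beta)$ is positive semidefinite for every $\beta$.

Let $\lambda_1,\lambda_2\ge0$ and $\lambda_1^*,\gamma>0$. For
$\mu\in[0,\infty]^p$, with the convention $\infty\cdot0=0$, set
\[
F_\mu(\beta)=-\frac1nl_n(\beta)+\sum_{k=1}^p\mu_k|\beta_k|+\lambda_2|\beta|^2 .
\]

\begin{defn}
The Elastic Net estimator $\tilde\beta$ minimizes $F_\mu$ with all
$\mu_k=\lambda_1$. The Adaptive Elastic Net estimator $\hat\beta$ minimizes
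$F_{\hat\mu}$, where $\hat\mu_k=\lambda_1^*|\tilde\beta_k|^{-\gamma}$. If
$\tilde\beta_k=0$, then $\hat\mu_k=\infty$ and $\hat\beta_k=0$.
\end{defn}

Since $l_n\le0$, both minimizers exist when $\lambda_1+\lambda_2>0$; for the
remaining case see Remark \ref{rem}. If there are several, any measurable
choice is allowed.

To a minimizer $\theta$ of $F_\mu$ we attach the vector
$\zeta=g(\theta)-2\lambda_2\theta$. The one-sided derivatives of $F_\mu$ in the
$k$th coordinate give the optimality condition
\begin{equation}\label{kkt}
|\zeta_k|\le\mu_k,\qquad\text{and}\qquad
\zeta_k=\mu_k\sgn(\theta_k)\ \text{ if }\theta_k\ne0 .
\end{equation}
The vectors attached to $\tilde\beta$ and $\hat\beta$ are denoted by
$\tilde\zeta$ and $\hat\zeta$.

\section{Grouping effect}

In this section the data are fixed and the covariates do not depend on time.
The columns $x_k=(x_{1k},\dots,x_{nk})$ are standardized to mean zero and length
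one, so $\rho=\sum_ix_{ia}x_{ib}$ is the sample correlation of columns $a$ and
$b$.

\begin{theorem}\label{group}
Let $\lambda_2>0$ and
$K=\sqrt2\,\gamma\,(\sqrt2/\lambda_1^*)^{1/\gamma}$. Then
\[
|\hat\beta_a-\hat\beta_b|\le
\frac1{\lambda_2}\Big(1+\frac K{2\lambda_2}\Big)\sqrt{1-\rho}.
\]
In particular, for fixed tuning parameters, $\hat\beta_a-\hat\beta_b\to0$ as
$\rho\to1$, uniformly in the data.
\end{theorem}

\begin{proof}
An entry of a vector $x$ differs from any weighted mean of its entries by at
most $\sqrt2|x|$. The formula for $g$ in \eqref{gJ} has at most $n$ such
differences, with weights common to all columns. Taking $x=x_k$ and
$x=x_a-x_b$, we get for every $\beta$
\[
|g_k(\beta)|\le\sqrt2,\qquad |g_a(\beta)-g_b(\beta)|\le2\sqrt{1-\rho}.
\]
Condition \eqref{kkt} says that $2\lambda_2\theta_k=\psi(g_k(\theta),\mu_k)$,
where $\psi(y,m)=\sgn(y)(|y|-m)_+$ is $1$-Lipschitz in each argument. For
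$\tilde\beta$ the thresholds are equal, so
$|\tilde\beta_a-\tilde\beta_b|\le\sqrt{1-\rho}/\lambda_2$.

For $\hat\beta$, the bound $|g_k|\le\sqrt2$ lets us replace $\hat\mu_k$ by
$m(|\tilde\beta_k|)$, where $m(y)=\min(\sqrt2,\lambda_1^*y^{-\gamma})$. This
function is constant up to $y_0=(\lambda_1^*/\sqrt2)^{1/\gamma}$, and beyond
$y_0$ it has $|m'(y)|=\gamma m(y)/y\le K$. Hence
\[
2\lambda_2|\hat\beta_a-\hat\beta_b|
\le2\sqrt{1-\rho}+K|\tilde\beta_a-\tilde\beta_b|
\le(2+K/\lambda_2)\sqrt{1-\rho}.\qedhere
\]
\end{proof}

This contains Theorem 3.1 of \cite{LWD}, which assumes
$\hat\beta_a\hat\beta_b>0$ and gives no rate. For random covariates with
$\E\rho\to1$, Jensen's inequality gives $\E|\hat\beta_a-\hat\beta_b|\to0$. The
argument in \cite{LWD} takes for granted that the two adaptive weights are
close, although $y^{-\gamma}$ is not uniformly continuous near zero. Truncating
the weights avoids this problem. For the Elastic Net in linear regression, the
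sign assumption was removed by Zhou \cite{Zh}.

\section{Oracle property}

Now $p$ and $\gamma$ are fixed, the individuals are independent and identically
distributed, and the tuning parameters are deterministic sequences. As in
Andersen and Gill \cite{AG}, the covariates are predictable and locally
bounded, and
\[
M_i(t)=N_i(t)-\int_0^tY_i(y)e^{\beta_0^TX_i(y)}h_0(y)\,dy
\]
are orthogonal local martingales. Let $A=\{k:\beta_{0k}\ne0\}$, and let
$\beta_A$ be the corresponding part of $\beta_0$. Put $s_j=\E S_j$,
$e=s_1/s_0$ and $v=s_2/s_0-e^{\otimes2}$. For some neighborhood $\Omega$ of
$\beta_0$ and $j=0,1,2$, we assume:
\begin{itemize}
\item[(a)] $\int_0^1h_0(t)\,dt<\infty$;
\item[(b)] $S_j\to s_j$ in probability, uniformly on $\Omega\times[0,1]$;
\item[(c)] on $\Omega\times[0,1]$, the $s_j$ are bounded and are continuous in
$\beta$ uniformly in $t$, and $s_0$ is bounded away from zero;
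\item[(d)] $I=\int_0^1v(\beta_0,t)s_0(\beta_0,t)h_0(t)\,dt$ is positive definite.
\end{itemize}
These belong to the regularity conditions of \cite{AG}, all of which are assumed
in \cite{LWD}. The covariates need not be bounded. We write $I_1$ for the
$A\times A$ block of $I$.

With $r_n=n^{-1/2}+\lambda_1+\lambda_2$ and
$q_n=n^{-1/2}+\lambda_1^*+\lambda_2$, the tuning conditions are:
\begin{itemize}
\item[(T1)] $\lambda_1,\lambda_1^*,\lambda_2\to0$;
\item[(T2)] $(n^{-1/2}+\lambda_2)\,r_n^\gamma=o(\lambda_1^*)$;
\item[(T3)] $\sqrt n\,(\lambda_1^*+\lambda_2)\to0$.
\end{itemize}
They relate to \cite{LWD} as follows. For $\gamma=1$ and $r_n=O(n^{-1/2})$,
(T2) is the printed condition $n\lambda_1^*\to\infty$. The requirement
$\sqrt n\lambda_1^*\to0$ is introduced there during the proof of normality. The
requirement $\sqrt n\lambda_2\to0$ is the printed condition
$\lambda_2/\sqrt n\to0$ applied to $n\lambda_2$, the ridge coefficient on the
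scale of $l_n$.

Like the earlier proofs for the Cox model, ours starts from two classical facts
about the unpenalized likelihood. We include their proof for completeness.

\begin{lemma}[Andersen and Gill \cite{AG}]\label{ag}
Under {\rm(a)--(d)}, $\sqrt n\,g(\beta_0)\stackrel{D}{\to}N(0,I)$, and
$\sup_{|\beta-\beta_0|\le\delta_n}\|J(\beta)-I\|=o_p(1)$ whenever
$\delta_n\to0$.
\end{lemma}

\begin{proof}
By (b) and (c), $E_n\to e$ and $V_n\to v$ uniformly in probability, and $v$ is
bounded and continuous in $\beta$ uniformly in $t$. As $N_i(1)\le1$, it follows
that $J(\beta)=n^{-1}\sum_i\int v(\beta_0,t)\,dN_i+o_p(1)$ uniformly on the
ball. This average tends to $I$ by the law of large numbers.

At $\beta_0$ we have $\sum_i(X_i-E_n)Y_ie^{\beta_0^TX_i}=0$, so
\[
\sqrt n\,g(\beta_0)=\frac1{\sqrt n}\sum_i\int_0^1(X_i-e)\,dM_i
-\frac1{\sqrt n}\sum_i\int_0^1(E_n-e)\,dM_i .
\]
The terms of the first sum are i.i.d.\ with mean zero and covariance $I$, so the
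central limit theorem applies. Each coordinate of the second expression has
predictable variation at most $\int|E_n-e|^2S_0h_0\,dt=o_p(1)$, and hence is
$o_p(1)$ by Lenglart's inequality.
\end{proof}

The next lemma carries the whole argument. It assumes nothing about the
thresholds $\mu_k$ outside $A$.

\begin{lemma}\label{key}
Assume {\rm(a)--(d)}. Let $\theta$ minimize $F_\mu$, where $\mu$ may be random.
Suppose that $n^{-1/2}+\lambda_2+|\mu_A|=O_p(\epsilon_n)$ for constants
$\epsilon_n\to0$. Then $u=\theta-\beta_0$ and $\zeta$ are $O_p(\epsilon_n)$, and
\begin{equation}\label{lin}
Iu+\zeta=g(\beta_0)-2\lambda_2\beta_0+o_p(\epsilon_n).
\end{equation}
\end{lemma}

\begin{proof}
Put $H=\int_0^1J(\beta_0+tu)\,dt$, so that $g(\theta)=g(\beta_0)-Hu$. The
definition of $\zeta$ becomes
\begin{equation}\label{exact}
Hu+2\lambda_2u+\zeta=z,\qquad
z:=g(\beta_0)-2\lambda_2\beta_0=O_p(\epsilon_n).
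\end{equation}
Multiply by $u^T$. By \eqref{kkt}, $u_k\zeta_k=\theta_k\zeta_k\ge0$ for
$k\notin A$, and $|\zeta_A|\le|\mu_A|$. Therefore
\[
u^THu\le|u|\,(|z|+|\mu_A|).
\]
Let $2c$ be the least eigenvalue of $I$. By Lemma \ref{ag}, with probability
tending to one, the eigenvalues of $J$ are at least $c$ on the ball of radius
$\sqrt{\epsilon_n}$ about $\beta_0$. Elsewhere they are nonnegative. If
$u\ne0$, the fraction $\min(1,\sqrt{\epsilon_n}/|u|)$ of the segment from
$\beta_0$ to $\theta$ lies in this ball. So, whatever the size of $u$,
\[
c\,\min(|u|,\sqrt{\epsilon_n})\le|z|+|\mu_A|=O_p(\epsilon_n).
\]
Since $\epsilon_n=o(\sqrt{\epsilon_n})$, the minimum equals $|u|$ with
probability tending to one. Thus $u=O_p(\epsilon_n)$, and $H=I+o_p(1)$ by
Lemma \ref{ag}. Now \eqref{exact} gives both \eqref{lin} and
$\zeta=O_p(\epsilon_n)$.
\end{proof}

\begin{theorem}\label{sparse}
Under {\rm(a)--(d)}, {\rm(T1)} and {\rm(T2)}, we have
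$\hat\beta-\beta_0=O_p(q_n)$ and
\[
\P\big(\hat\beta_{A^c}={\bf 0}\big)\to1 .
\]
\end{theorem}

\begin{proof}
Lemma \ref{key} applies to $\tilde\beta$ with $\epsilon_n=r_n$, so
$\tilde\beta-\beta_0=O_p(r_n)$. Hence $\hat\mu_A=O_p(\lambda_1^*)$, and the
lemma applies to $\hat\beta$ with $\epsilon_n=q_n$. Thus $\hat\beta-\beta_0$ and
$\hat\zeta$ are $O_p(q_n)$. For $k\notin A$, (T2) and $r_n\to0$ now give
\[
|\hat\zeta_k|\,|\tilde\beta_k|^\gamma=O_p(q_nr_n^\gamma)=o_p(\lambda_1^*).
\]
By \eqref{kkt}, the left side equals $\lambda_1^*$ whenever $\hat\beta_k\ne0$.
Hence $\P(\hat\beta_k\ne0)\to0$.
\end{proof}

\begin{theorem}\label{normal}
Under {\rm(a)--(d)} and {\rm(T1)--(T3)},
\[
\sqrt n\,(\hat\beta_A-\beta_A)\stackrel{D}{\to}N({\bf 0},I_1^{-1}).
\]
\end{theorem}

\begin{proof}
Here $q_n\sim n^{-1/2}$. By Theorem \ref{sparse}, the rows of \eqref{lin}
indexed by $A$ read
\begin{equation}\label{rows}
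I_1\sqrt n\,(\hat\beta_A-\beta_A)=\sqrt n\,g_A(\beta_0)
-\sqrt n\,(\hat\zeta_A+2\lambda_2\beta_A)+o_p(1).
\end{equation}
The middle term is $o_p(1)$ by (T3), because
$|\hat\zeta_A|\le|\hat\mu_A|=O_p(\lambda_1^*)$. The first term on the right
tends to $N({\bf 0},I_1)$ by Lemma \ref{ag}.
\end{proof}

\begin{remark}\label{rem}
(1) Suppose that (T3) is replaced by $\sqrt n\lambda_1^*\to\lambda_0<\infty$ and
$\sqrt n\lambda_2\to0$. Then \eqref{rows} still holds, and with \eqref{kkt} it
gives the biased limit $N(-\lambda_0I_1^{-1}b_1,I_1^{-1})$ considered in
\cite{LWD}, where $b_1=(\sgn(\beta_{0k})|\beta_{0k}|^{-\gamma})_{k\in A}$.

(2) For bounded covariates, sparsity alone does not need $\lambda_1^*\to0$.
Indeed $|\hat\zeta_k|\le|g_k(\hat\beta)|$ is then bounded. So
$|\hat\zeta_k||\tilde\beta_k|^\gamma=o_p(\lambda_1^*)$ for $k\notin A$ also
along subsequences on which $\lambda_1^*$ stays away from zero.

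(3) If $\lambda_1=\lambda_2=0$, then $\tilde\beta$ exists with probability
tending to one, which suffices. By Lemma \ref{ag}, with such probability,
$l_n(\beta_0+u)-l_n(\beta_0)\le n(|g(\beta_0)||u|-c|u|^2/2)<0$ on the sphere
$|u|=n^{-1/4}$, and $l_n$ is concave.
\end{remark}

\section{Analysis of an example}

One family of models shows that all three tuning conditions are needed. It is
built so that the irrelevant covariate violates the condition for consistent
Lasso selection discussed in \cite{Z}. Let $\xi_1,\xi_2$ be independent and
uniform on $\{0,1\}$. For $0<\eta\le1$ take
\[
X=\eta\,(\xi_1,\;2\xi_1+\xi_2)^T,\qquad\beta_0=(1,0)^T,\qquad h_0=1,\qquad C=1 .
\]
The covariate takes four values, so (b) follows from the Glivenko--Cantelli
theorem, and (a) and (c) are immediate. The matrix $v(\beta_0,t)$ is the
covariance of $X$ under the law reweighted by $Y(t)e^{\eta\xi_1}$. Under that
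law $\xi_1$ is nondegenerate, and $\xi_2$ is still uniform and independent of
$\xi_1$. Hence
\[
I=\begin{pmatrix}\tau&2\tau\\2\tau&4\tau+\sigma^2\end{pmatrix},\qquad\tau>0,
\qquad0<\sigma^2=\tfrac14\eta^2\,\P(T\le1)\le\eta^2,
\]
and (d) holds. The further moment, continuity and Lindeberg conditions of
\cite{LWD,AG} hold too, since $X$ is bounded and $T$ is continuous.

\begin{theorem}\label{nec}
Fix $\gamma>0$ and the tuning sequences, and consider the models above.
\begin{itemize}
\item[\rm(i)] If $\hat\beta_1\to1$ in probability for every $\eta$, then
{\rm(T1)} holds.
\item[\rm(ii)] If also $\P(\hat\beta_2=0)\to1$ for every $\eta$, then {\rm(T2)}
holds.
\item[\rm(iii)] If also
$\sqrt n(\hat\beta_1-1)\stackrel{D}{\to}N(0,1/\tau)$, then {\rm(T3)} holds.
\end{itemize}
Consequently, the oracle property holds in every model satisfying {\rm(a)--(d)}
if and only if {\rm(T1)--(T3)} hold.
\end{theorem}

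\begin{proof}
(i) We have $|g_1|\le\eta$ everywhere, so \eqref{kkt} gives
\begin{equation}\label{small}
\mu_1+2\lambda_2|\theta_1|\le\eta\qquad\text{whenever }\theta_1\ne0 .
\end{equation}
With probability tending to one $\hat\beta_1>1/2$, and hence
$\tilde\beta_1\ne0$. Applying \eqref{small} to both estimators gives
$\lambda_1,\lambda_2\le\eta$ for large $n$. As $\eta$ is arbitrary,
$\lambda_1,\lambda_2\to0$. Lemma \ref{key} now yields $\tilde\beta_1\to1$ in
probability, so $\hat\mu_1=\lambda_1^*(1+o_p(1))$. Then \eqref{small} gives
$\lambda_1^*\to0$ in the same way.

(ii) By (T1), equation \eqref{lin} holds for $\tilde\beta$ with $\epsilon_n=r_n$
and for $\hat\beta$ with $\epsilon_n=q_n$. Subtracting twice its first row from
its second gives
\[
\sigma^2\theta_2+\zeta_2=n^{-1/2}W_n+2\zeta_1+4\lambda_2+o_p(\epsilon_n),
\]
where
$W_n=\sqrt n\{g_2(\beta_0)-2g_1(\beta_0)\}\stackrel{D}{\to}N(0,\sigma^2)$. By
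consistency and \eqref{kkt}, with probability tending to one,
$\tilde\zeta_1=\lambda_1$, $\tilde\zeta_2\le\lambda_1$ and
$\hat\zeta_1=\lambda_1^*(1+o_p(1))$. The probability of
$\{W_n\ge1,\ \hat\beta_2=0\}$ has a positive limit, and on this event
\[
\sigma^2\tilde\beta_2\ge r_n+o_p(r_n),\qquad\hat\zeta_2\ge q_n+o_p(q_n).
\]
But \eqref{kkt} gives $|\hat\zeta_2||\tilde\beta_2|^\gamma\le\lambda_1^*$. So
$(q_n/2)(r_n/(2\sigma^2))^\gamma\le\lambda_1^*$ for large $n$, and
\[
\limsup_n\,q_nr_n^\gamma/\lambda_1^*\le2(2\eta^2)^\gamma .
\]
Letting $\eta\to0$ proves (T2).

(iii) Put $d_n=\sqrt n(\lambda_1^*+2\lambda_2)$. The first row of \eqref{lin}
gives
\[
\tau\sqrt n\,(\hat\beta_1-1)=\sqrt n\,g_1(\beta_0)-d_n+o_p(1+d_n).
\]
Both the left side and $\sqrt n\,g_1(\beta_0)$ tend in law to $N(0,\tau)$. Hence
$d_n$ is bounded, and each limit point $d$ satisfies $N(0,\tau)=N(-d,\tau)$.
Thus $d_n\to0$.

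The last assertion follows from (i)--(iii) and Theorems \ref{sparse} and
\ref{normal}.
\end{proof}

We can now test the printed conditions $n\lambda_1^*\to\infty$ and
$\lambda_2/\sqrt n\to0$. Take $\gamma=1$ and $\lambda_1=\lambda_1^*=n^{-3/4}$.
Both of the following choices satisfy them.
\begin{itemize}
\item[(1)] With $\lambda_2=n^{-1/4}$, (T1) holds, so $\hat\beta$ is consistent by
Lemma \ref{key}. Since (T2) fails, sparsity fails for some $\eta$. This
contradicts Theorem 4.1 of \cite{LWD} as printed.
\item[(2)] With $\lambda_2=1$, \eqref{small} gives $|\hat\beta_1|\le1/2$,
although $\beta_{01}=1$. This contradicts Theorem 4.2 of \cite{LWD} as printed.
\end{itemize}

\section{Conclusion}

Both properties of the Adaptive Elastic Net for the Cox model follow directly
from the optimality condition \eqref{kkt}. Its soft-threshold form gives the
grouping effect. Its inner product with the estimation error gives Lemma
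\ref{key}, from which sparsity and asymptotic normality follow in a few lines
each. The resulting conditions (T1)--(T3) describe exactly the tuning sequences
that guarantee the oracle property.

\begin{thebibliography}{99}
\bibitem{AS} N. Amann and U. Schneider, Uniform asymptotics and confidence
regions based on the adaptive Lasso with partially consistent tuning,
arXiv:1810.02665.
\bibitem{AG} P. K. Andersen and R. D. Gill, Cox's regression model for counting
processes: a large sample study, \emph{Ann. Statist.} 10 (1982), 1100--1120.
\bibitem{C} D. R. Cox, Regression models and life-tables, \emph{J. Roy. Statist.
Soc. B} 34 (1972), 187--220.
\bibitem{FL} J. Fan and R. Li, Variable selection for Cox's proportional hazards
model and frailty model, \emph{Ann. Statist.} 30 (2002), 74--99.
\bibitem{HP} N. L. Hjort and D. Pollard, Asymptotics for minimisers of convex
processes (1993), arXiv:1107.3806.
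\bibitem{HSYYZ} J. Huang, T. Sun, Z. Ying, Y. Yu and C.-H. Zhang, Oracle
inequalities for the lasso in the Cox model, \emph{Ann. Statist.} 41 (2013),
1142--1165.
\bibitem{HZ} J. Huang and C.-H. Zhang, Estimation and selection via absolute
penalized convex minimization and its multistage adaptive applications,
arXiv:1112.6363.
\bibitem{LWD} C. Li, X. Wei and H. Dai, Adaptive Elastic Net method for Cox
model, arXiv:1507.06371.
\bibitem{T} R. Tibshirani, The lasso method for variable selection in the Cox
model, \emph{Stat. Med.} 16 (1997), 385--395.
\bibitem{ZL} H. H. Zhang and W. Lu, Adaptive Lasso for Cox's proportional
hazards model, \emph{Biometrika} 94 (2007), 691--703.
\bibitem{Zh} D.-X. Zhou, On grouping effect of elastic net, \emph{Statist.
Probab. Lett.} 83 (2013), 2108--2112.
\bibitem{Z} H. Zou, The adaptive lasso and its oracle properties, \emph{J. Amer.
Statist. Assoc.} 101 (2006), 1418--1429.
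\bibitem{ZH} H. Zou and T. Hastie, Regularization and variable selection via the
elastic net, \emph{J. Roy. Statist. Soc. B} 67 (2005), 301--320.
\bibitem{ZZ} H. Zou and H. H. Zhang, On the adaptive elastic-net with a
diverging number of parameters, \emph{Ann. Statist.} 37 (2009), 1733--1751.
\end{thebibliography}

\end{document}
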